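\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}

\title{A short proof of the error bounds of a complex moment-based method for interior singular triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the error bounds of Imakura and Sakurai for the block SS--SVD method, which computes the singular triplets whose singular values lie in a given interval.
We give a short, self-contained proof based on one recurrence for the moments and an exact formula for each error vector.
The constants and the setting are the original ones: the quadrature rule has vanishing moments, the number of moments does not exceed the number of quadrature points, and the input satisfies a full-rank condition.
The same proof gives a sharper bound for left singular vectors with nonzero singular value.
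Two small examples illustrate the sharper bound and the restriction on the number of moments.
\end{abstract}

\section{Introduction}
Let $A \in \mathbb{R}^{m \times n}$ with $m \geq n$ have singular triplets $(\sigma_i, {\bm u}_i, {\bm v}_i)$, so that
\begin{equation*}
  A {\bm v}_i = \sigma_i {\bm u}_i, \quad
  A^{\rm T} {\bm u}_i = \sigma_i {\bm v}_i, \quad i = 1, 2, \dots, n,
\end{equation*}
and both $\{{\bm u}_i\}$ and $\{{\bm v}_i\}$ are orthonormal.
To compute the triplets with $\sigma_i \in [a,b]$, Imakura and Sakurai \cite{IS} derived the block SS--SVD method from the complex moment-based eigensolver of \cite{SS}.
Their main theoretical result \cite[Theorem~3]{IS} bounds the distances from ${\bm u}_i$ and ${\bm v}_i$ to the subspaces that the method constructs.

Their proof has two parts.
The first interprets the method as a subspace iteration, using a quadrature identity quoted from \cite{IDS1}; see also \cite{IDS2}.
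The second adapts the classical convergence proof of subspace iteration \cite{Chatelin,Saad} to left and right singular vectors.
Related analyses are available for abstract subspace iteration \cite{Knyazev}, FEAST-type solvers \cite{TP,JZ} and randomized subspace iteration \cite{Saibaba}.

In this paper, we prove the same theorem, with the same assumptions and constants, directly from the definition of the method.
A one-line recurrence replaces the first part, so the moments need no spectral expansion.
For the second part, we use the fact that the complementary projectors annihilate the computed subspaces.
This gives exact formulas for the errors, and the bounds follow on taking norms.
The recurrence comes from a standard resolvent identity, and the annihilation step is in the spirit of the structural bounds of randomized linear algebra \cite{HMT,BDM,Saibaba}.
We claim neither device as new, only the resulting simplification of the proof.

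Section~\ref{sec:method} recalls the method.
Section~\ref{sec:proof} proves the error bounds and compares the proof with earlier ones.
Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} gives conclusions.

We write $\mathcal{R}(X)$ for the range of a matrix $X$.
Ranges and orthogonal projectors are taken over $\mathbb{C}$, so the quadrature rule need not be symmetric about the real axis.

\section{Complex moment-based method for interior singular triplets}
\label{sec:method}
Here we recall the setting of \cite[Sections~3.1 and 3.2]{IS}.
Put $H := A^{\rm T}A$, and fix $L, M, N, \ell \in \mathbb{N}_+$ and $V_{\rm in} \in \mathbb{R}^{n \times L}$.
A contour integral around $[a^2,b^2]$ is discretized with weights $\omega_j$ and nonzero points $z_j$ outside the spectrum of $H$, which are required to satisfy
\begin{equation}
  \sum_{j=1}^N \omega_j z_j^k = 0 \quad (0 \leq k \leq N-2),
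  \qquad
  \sum_{j=1}^N \omega_j z_j^{-1} \neq 0.
  \label{eq:cond}
\end{equation}
Starting from $\widehat{S}_0^{(0)} := V_{\rm in}$, the moments are
\begin{equation}
  \widehat{S}_k^{(\nu)} := \sum_{j=1}^N \omega_j z_j^k (z_j I - H)^{-1} \widehat{S}_0^{(\nu-1)},
  \quad \nu = 1, 2, \dots, \ell.
  \label{eq:moment}
\end{equation}
With $\widehat{S}^{(\ell)} := [\widehat{S}_0^{(\ell)}, \dots, \widehat{S}_{M-1}^{(\ell)}]$, the left and right search subspaces are $\mathcal{R}(A\widehat{S}^{(\ell)})$ and $\mathcal{R}(\widehat{S}^{(\ell)})$.
We denote the orthogonal projectors onto them by $\mathcal{P}_U^{(\ell)}$ and $\mathcal{P}_V^{(\ell)}$.

The bounds are expressed through the filter function and the block Krylov matrix
\begin{equation*}
  f(\sigma) := \sum_{j=1}^N \frac{\omega_j}{z_j - \sigma^2},
  \qquad
  K := [V_{\rm in}, H V_{\rm in}, \dots, H^{M-1} V_{\rm in}].
\end{equation*}
We number the triplets so that $|f(\sigma_1)| \geq \dots \geq |f(\sigma_n)|$, and let $\mathcal{P}_{LM}$ be the orthogonal projector onto ${\rm span}\{{\bm v}_1, \dots, {\bm v}_{LM}\}$.

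\section{Error analysis}
\label{sec:proof}
We first prove the error bounds.
We then comment on the assumptions and on the relation to earlier proofs.

\subsection{Proof of the error bounds}
\begin{theorem}[{Imakura and Sakurai \cite[Theorem~3]{IS}}]
  \label{thm:error}
  Suppose that \eqref{eq:cond} holds, $M \leq N$, $LM < n$ and ${\rm rank}(\mathcal{P}_{LM}K) = LM$.
  Let $1 \leq i \leq LM$.
  Then exactly one ${\bm s}_i \in \mathcal{R}(K)$ satisfies $\mathcal{P}_{LM}{\bm s}_i = {\bm v}_i$, and with $\beta_i := \|{\bm v}_i - {\bm s}_i\|_2$,
  \begin{equation}
    \| (I - \mathcal{P}_V^{(\ell)}) {\bm v}_i \|_2
    \leq \beta_i \left| \frac{f(\sigma_{LM+1})}{f(\sigma_i)} \right|^\ell.
    \label{eq:right}
  \end{equation}
  If $\sigma_i > 0$, so that $\alpha_i := \max_{p > LM} \sigma_p/\sigma_i$ is defined, then also
  \begin{equation}
    \| (I - \mathcal{P}_U^{(\ell)}) {\bm u}_i \|_2
    \leq \alpha_i \beta_i \left| \frac{f(\sigma_{LM+1})}{f(\sigma_i)} \right|^\ell.
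    \label{eq:left}
  \end{equation}
\end{theorem}

\begin{proof}
  Let $F := \sum_{j} \omega_j (z_j I - H)^{-1}$, so that $F{\bm v}_p = f(\sigma_p){\bm v}_p$ for all $p$.
  Inserting $z(zI-H)^{-1} = I + H(zI-H)^{-1}$ into \eqref{eq:moment} and using \eqref{eq:cond}, we obtain
  \begin{equation}
    \widehat{S}_{k+1}^{(\ell)}
    = \Big( \sum_{j=1}^N \omega_j z_j^k \Big) \widehat{S}_0^{(\ell-1)} + H \widehat{S}_k^{(\ell)}
    = H \widehat{S}_k^{(\ell)},
    \quad 0 \leq k \leq N-2.
    \label{eq:rec}
  \end{equation}
  Since $\widehat{S}_0^{(\ell)} = F^\ell V_{\rm in}$, $HF = FH$ and $M \leq N$, this gives $\widehat{S}^{(\ell)} = F^\ell K$.

  By the rank assumption, the $LM$ columns of $\mathcal{P}_{LM}K$ form a basis of $\mathcal{R}(\mathcal{P}_{LM})$.
  Hence ${\bm s}_i$ exists and is unique, and
  \begin{equation}
    {\bm v}_i = {\bm s}_i + \sum_{p > LM} c_p {\bm v}_p,
    \qquad \sum_{p > LM} |c_p|^2 = \beta_i^2.
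    \label{eq:split}
  \end{equation}
  The matrices $(I - \mathcal{P}_V^{(\ell)})F^\ell$ and $(I - \mathcal{P}_U^{(\ell)})AF^\ell$ annihilate $K$, and therefore ${\bm s}_i$.
  Applying them to \eqref{eq:split} yields
  \begin{align}
    f(\sigma_i)^\ell \, (I - \mathcal{P}_V^{(\ell)}) {\bm v}_i
    &= (I - \mathcal{P}_V^{(\ell)}) \sum_{p > LM} c_p f(\sigma_p)^\ell {\bm v}_p,
    \label{eq:idv} \\
    \sigma_i f(\sigma_i)^\ell \, (I - \mathcal{P}_U^{(\ell)}) {\bm u}_i
    &= (I - \mathcal{P}_U^{(\ell)}) \sum_{p > LM} c_p \sigma_p f(\sigma_p)^\ell {\bm u}_p.
    \label{eq:idu}
  \end{align}
  By orthonormality, the two sums have norms at most $\beta_i |f(\sigma_{LM+1})|^\ell$ and $\beta_i |f(\sigma_{LM+1})|^\ell \max_{p>LM}\sigma_p$, respectively.
  Orthogonal projectors do not increase norms, so \eqref{eq:right} and \eqref{eq:left} follow.
\end{proof}

If the product $\sigma_p f(\sigma_p)^\ell$ in \eqref{eq:idu} is estimated as a whole, then under the same assumptions we get
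\begin{equation}
  \| (I - \mathcal{P}_U^{(\ell)}) {\bm u}_i \|_2
  \leq \beta_i \max_{p > LM} \frac{\sigma_p |f(\sigma_p)|^\ell}{\sigma_i |f(\sigma_i)|^\ell}.
  \label{eq:sharp}
\end{equation}
This bound never exceeds \eqref{eq:left}.
A large unwanted singular value enters $\alpha_i$ undamped, whereas in \eqref{eq:sharp} it is multiplied by its own filter value.

\subsection{Remarks on the assumptions}
Three conditions in Theorem~\ref{thm:error} are implicit in \cite{IS}.
The conditions $LM < n$ and $\sigma_i > 0$ are needed for $\sigma_{LM+1}$ and $\alpha_i$ to be defined.
The condition $M \leq N$ is the range of validity of \cite[Proposition~1]{IS}, on which the original proof rests, and Section~\ref{sec:ex2} shows that it cannot be dropped.

The statement also presupposes $f(\sigma_i) \neq 0$.
This is automatic under \eqref{eq:cond}.
Indeed, suppose that $f(\sigma_i) = 0$.
The computation \eqref{eq:rec}, with the scalar $\sigma_i^2$ in place of $H$, gives
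\begin{equation*}
  \sum_{j=1}^N \frac{\omega_j q(z_j)}{z_j - \sigma_i^2} = q(\sigma_i^2) f(\sigma_i) = 0
\end{equation*}
for every polynomial $q$ of degree at most $N-1$.
Choosing $q$ to interpolate $(z - \sigma_i^2)/z$ at the points $z_j$ gives $\sum_j \omega_j z_j^{-1} = 0$, contrary to \eqref{eq:cond}.

\subsection{Comparison with earlier proofs}
The closest earlier argument is that of \cite{IS}, which follows \cite[Lemma~6.2.1]{Chatelin} and \cite[Theorem~5.2]{Saad}.
We keep its two ideas: the factorization $\widehat{S}^{(\ell)} = F^\ell K$ from \cite{IDS1,IS}, and the classical splitting \eqref{eq:split}, which is built into the definition of $\beta_i$.
The work around them is reduced in two places.

\begin{itemize}
  \item \emph{The factorization.}
  In \cite{IS}, each moment is expanded in singular vectors, a quoted scalar identity is applied to each term, and the terms are reassembled.
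  The proof of that identity in \cite[Section~3]{IDS2}, written for general pencils, uses a binomial expansion about each nonzero eigenvalue and treats the eigenvalue zero separately.
  Equation \eqref{eq:rec} replaces all of this, with no diagonalization and no case distinction.

  \item \emph{The estimate.}
  In \cite{IS}, a rescaled approximation is constructed on each side.
  Spectral projectors are inserted into its error, the error is bounded by a product of operator norms, and the best approximation property transfers the bound to the subspace.
  Equations \eqref{eq:idv} and \eqref{eq:idu} express the error vectors themselves, so it only remains to take the norm of an orthogonal sum.
  Not splitting the norm into a product is also what gives \eqref{eq:sharp}.
\end{itemize}

The first change removes an auxiliary result.
The second is a more direct form of the classical argument, which was already elementary, and is not a new convergence principle.
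The analyses in \cite{Saibaba,JZ} treat other filters and control whole subspaces.
Their bounds involve a matrix norm of the initial error in place of the individual constants $\beta_i$.

\section{Examples}
\label{sec:examples}
Both examples are computed exactly.
We take $L = \ell = 1$ and the rule with $N = 2$ given by
\begin{equation*}
  z_{1,2} = 1 \pm {\rm i}, \quad \omega_{1,2} = \pm \frac{\rm i}{2},
  \qquad \mbox{for which} \quad
  f(\sigma) = \frac{1}{1 + (\sigma^2 - 1)^2}.
\end{equation*}
It satisfies \eqref{eq:cond}, because $\omega_1 + \omega_2 = 0$ and $\omega_1/z_1 + \omega_2/z_2 = 1/2$.

\subsection{Example I: the bound for left singular vectors}
Let $M = 1$, $A = {\rm diag}(1,2,T)$ with $T \geq 2$, and $V_{\rm in} = [1, \varepsilon, 0]^{\rm T}$ with $\varepsilon > 0$.
Then $\beta_1 = \varepsilon$ and $A\widehat{S}^{(1)} = [1, \varepsilon/5, 0]^{\rm T}$, so
\begin{equation*}
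  \| (I - \mathcal{P}_U^{(1)}) {\bm u}_1 \|_2 = \frac{\varepsilon}{\sqrt{25 + \varepsilon^2}}.
\end{equation*}
The bound \eqref{eq:left} equals $T\varepsilon/10$, which is unbounded in $T$.
Since $Tf(T) \leq 1/5$ for $T \geq 2$, the bound \eqref{eq:sharp} equals $\varepsilon/5$, and its ratio to the true error tends to $1$ as $\varepsilon \to 0$.

\subsection{Example II: more moments than quadrature points}
\label{sec:ex2}
Let $M = 3$, $A = {\rm diag}(1,2,3,4)$ and $V_{\rm in} = [1,1,1,0]^{\rm T}$.
The first three rows of $K$ form a nonsingular Vandermonde matrix, and its last row is zero.
Thus the rank assumption holds and $\beta_1 = \beta_2 = \beta_3 = 0$.
The bound \eqref{eq:right} would place ${\bm v}_1, {\bm v}_2, {\bm v}_3$ in $\mathcal{R}(\widehat{S}^{(1)})$.
This is impossible, because that subspace lies in the span of the two vectors $(z_j I - H)^{-1}V_{\rm in}$.
Hence Theorem~\ref{thm:error} is false without the condition $M \leq N$.

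\section{Conclusions}
\label{sec:conclusion}
We proved the error bounds of the block SS--SVD method, in their original setting and with their original constants, from the recurrence \eqref{eq:rec} and the error formulas \eqref{eq:idv} and \eqref{eq:idu}.
The proof quotes no auxiliary result and also yields the sharper bound \eqref{eq:sharp}.

Like the original theorem, our analysis concerns exact arithmetic and the subspaces before low-rank truncation.
It does not cover the variant with a nonlinear transformation, for which \cite{IS} gives an approximate argument.

\end{document}
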